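# Extremal non-local boxes that cannot win a random access code with certainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaturvedi, Horodecki and Pawłowski asked whether some extremal non-local box is unable to win an $(n\to1,d)$ random access code (RAC). We show that such boxes exist, and that they may save no communication at all. We give an extremal box with three inputs and four outputs per party such that, for all $n$ and $d$, random access with certainty by a one-way classical message needs all $d^n$ messages. This holds for any finite number of copies, arbitrary wirings and shared entanglement. The example rests on a necessary and sufficient single-copy criterion for a bipartite box to help in zero-error one-way function computation over classical channels.

We then show that every bipartite no-signaling box can be simulated to any accuracy by one copy of an extremal box that is no better than shared randomness in all such zero-error tasks, even with an unlimited supply of copies and variable-length messages. Hence, for all $n,d$ and $\epsilon>0$, there is an extremal box with which one dit gives random access with error $\epsilon$, while certainty costs $n$ dits even on average. For interactive communication we show that each finite task has an extremal non-local box of which finitely many copies do not help to solve it with certainty. In the opposite direction, every bipartite extremal non-local box violates a CHSH inequality, and so beats the classical success probability of the $(2\to1)$ RAC.

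## I. Introduction

The box of Popescu and Rohrlich (PR) [1] is the simplest non-local vertex of a no-signaling polytope. Its best known use is the random access code. In an $(n\to1,d)$ RAC Alice holds $n$ dits and sends one, after which Bob must name whichever of her dits he is asked for. For $d=2$ this can be done with certainty using PR boxes [2,3]. That protocol is behind both the collapse of communication complexity [2] and the principle of information causality [4].

Grudka et al. [5] proved that the PR box and the $(2\to1)$ RAC are equivalent under the no-signaling condition. Chaturvedi, Horodecki and Pawłowski [6] extended the equivalence to $n$ bits and introduced boxes $B_n^d(\pm)$ that win the $(n\to1,d)$ RAC. They closed by asking whether there is an extremal non-local resource that cannot win such a code.

The known families contain no such resource. With binary outputs, every non-local vertex simulates a PR box [7]. With two inputs per party, every non-local vertex is a PR box modulo some $d$ [8], and adding the outputs of several copies gives $B_n^d(\pm)$. For larger scenarios there is other evidence of strength. No non-local vertex is quantum [9], and every vertex tested in the recent enumeration [10] violates local orthogonality with two copies. Dupuis et al. [11] showed that no finite set of boxes is universal, but that result leaves room for each vertex to win its own RAC.

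We answer the question of [6] in two stages.

In the first stage the parties hold finitely many boxes. We identify the boxes that are useless for zero-error one-way function computation, and call them *blind* (Theorem 1). We exhibit a blind non-local vertex with three inputs per party, with which Alice must send her whole string (Theorem 2). Larger members of the same family show that no finite task, even an interactive one, is solved with certainty by every non-local vertex unless it is solved classically (Theorem 3). What all bipartite non-local vertices do share is a violation of the CHSH inequality (Theorem 4), in analogy with Gisin's theorem for pure entangled states [12].

The obstruction in the first stage is a sequence of outputs that is exponentially unlikely. One might therefore hope to remove it by averaging the message length, or by opening boxes until a good output appears. The second stage shows that for suitable vertices this fails too. These vertices can be replaced by shared randomness in every zero-error one-way protocol, without changing the distribution of the message. Moreover they can be chosen to imitate any given box as closely as we wish (Theorems 5 and 6).

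The results bear on the attack discussed in [6], in which devices that share boxes with an eavesdropper leak one bit and she later chooses which bit of the key to learn. With our three-input box the attack succeeds with probability $2/5$ for keys of any length. To guarantee its success, the devices must leak as many bits as the key has.

Several ingredients come from earlier work. Pairwise confusability is the basic notion of zero-error communication [13,14]. Fixing one party's box outputs is a familiar step in lower bounds on the number of PR boxes [15,16]. The channel in the converse of Theorem 1 adapts the Kochen–Specker channel of Cubitt, Leung, Matthews and Winter [17]; see [18,19] for boxes that do improve zero-error communication. Throughout, "zero error" requires Bob to answer. Allowing him to abstain, as in [20], gives a different problem, to which our lower bounds do not apply.

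## II. The case of finitely many boxes

We first define the resources and tasks, and then study their relationships.

### Boxes, wirings and one-way tasks

A **box** is a no-signaling distribution $P(X,Y|x,y)$ with finite input and output sets. Its marginals are written $P(X|x)$ and $P(Y|y)$. It is **extremal**, or a **vertex**, if it is not a mixture of other boxes. An extremal box is non-local exactly when it is not deterministic.

For fixed $x,y$ we call the matrix $P(\cdot,\cdot|x,y)$ a *table*. Its *support graph* is the bipartite graph whose edges are the pairs $(X,Y)$ with a nonzero entry. We use two standard facts.

**Observation 1.**

(a) *$P$ is extremal if and only if no other box has its support inside the support of $P$. In that case, let $W$ be a real array that is supported there, obeys the no-signaling equations, and has tables summing to $w$. Then $W=wP$.*

(b) *On a connected bipartite graph, any real row and column sums with equal totals are realized by a real table supported on the edges. A table supported on a given forest is determined by its row and column sums.*

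For (a), the components of a mixture have their supports inside that of the mixture, and $P\pm\eta(W-wP)$ are boxes for small $\eta$. For (b), pass to a spanning tree and solve for the entries one leaf at a time. $\blacksquare$

In a **one-way task** Alice receives $a$ and Bob receives $b$, where $(a,b)$ is promised to lie in a given finite set. Alice puts a message $m$ into a given classical channel with countable alphabets. Bob receives the channel output $m'$ and must output a prescribed value $B=f(a,b)$. This covers total and partial functions, as well as zero-error source and channel coding.

The **$(n,d)$ access task**, for $n,d\ge2$, has $a=(a_0,\dots,a_{n-1})\in\{0,\dots,d-1\}^n$, the function $f(a,b)=a_b$, and a noiseless channel. With $d$ possible messages it is the $(n\to1,d)$ RAC. With $d^n$ messages it is trivial.

A **protocol** uses shared randomness, which includes all private coins, and independent copies of $P$. Each copy may be handed out in either orientation. A party queries each copy at most once, choosing the next copy and its input from everything seen so far. The two parties may use different orders. Their outputs have the usual probability $\prod_jP(X_j,Y_j|x_j,y_j)$, with a marginal in place of the factor when only one party queries copy $j$.

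In a one-way protocol we may let Alice finish first. Her **record** lists the copies that she queried, with their inputs and outputs. Given her record, a copy with entry $(x,X)$ answers Bob's input $y$ by $Y$ with probability $P(X,Y|x,y)/P(X|x)$. Any other copy answers with probability $P(Y|y)$.

We allow Alice to *give up* instead of sending a message. A protocol is **error-free** if, for every promised pair, with probability one she either gives up, or sends a message after which Bob halts with $B=f(a,b)$. It **wins with certainty** if, in addition, she gives up with probability zero.

### Blind boxes and the $G_r$-BOX

An *event* on Alice's side is a pair $(x,X)$ with $P(X|x)>0$. Put

$$N_y(x,X)=\{Y: P(X,Y|x,y)>0\}.$$

Two events $e,e'$ are **exclusive** if $N_y(e)\cap N_y(e')=\emptyset$ for some $y$, that is, if Bob can tell them apart with certainty.

A **blind list** on Alice's side chooses one event $(x,X_x)$ for every input $x$, so that no two chosen events are exclusive. Blind lists on Bob's side are defined symmetrically. A box is **blind** if it has a blind list on each side.

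For a non-local vertex, the sets $N_y(x,X_x)$, with $x$ varying, cannot have a common element for every $y$. Otherwise its support would contain a deterministic box. They may nevertheless intersect pairwise, and the following box exploits this.

Let $r\ge2$. In the **$G_r$-BOX** the inputs are $x,y\in\{0,\dots,r-1\}$. Each party outputs either a guess of the other's input or the symbol $*$. Either both guess correctly, or exactly one guesses and is wrong:

$$G_r(X,Y|x,y)=\begin{cases}\dfrac1{2r-1}& \text{if }(X,Y)=(y,x),\\[4pt] \dfrac1{2r-1}&\text{if } X\notin\{y,*\}\text{ and }Y=*,\\[4pt] \dfrac1{2r-1}&\text{if } X=*\text{ and }Y\notin\{x,*\},\\[4pt] 0&\text{otherwise.}\end{cases}\tag{1}$$

On either side every guess has probability $1/(2r-1)$, whatever the inputs. Hence the box is no-signaling.

### Relationships

**Lemma 1.** *The $G_r$-BOX is extremal and non-local. For $r\ge3$ it is blind.*

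Let $W$ be a box whose support lies inside that of $G_r$, and put $t_{xy}=W(y,x|x,y)$. Computing Alice's marginal with Bob's input equal to $g$ gives $W(X=g|x)=t_{xg}$. Likewise $W(Y=g|y)=t_{gy}$. The other entries of the table for $(x,y)$ are therefore

$$W(g,*|x,y)=t_{xg}\quad(g\ne y),\qquad W(*,g|x,y)=t_{gy}\quad(g\neq x).$$

Let $R_x$ and $C_y$ be the row and column sums of the matrix $t$. Normalization reads

$$R_x+C_y-t_{xy}=1.\tag{2}$$

Summing over $y$ gives $(r-1)R_x=r-\sum_yC_y$, so $R_x$ does not depend on $x$. In the same way $C_y$ does not depend on $y$. By (2) the matrix $t$ is constant, with value $1/(2r-1)$. Thus $W=G_r$, and the box is extremal. It is not deterministic, so it is non-local.

The set $N_y(x,*)$ consists of all guesses except $x$. For $r\ge3$ any two such sets meet, so $X_x=*$ is a blind list. The same holds on Bob's side by symmetry. $\blacksquare$

The next lemma carries blindness from one copy to all wirings.

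**Lemma 2.** *Fix the shared randomness, and fix for every copy a blind list on the side that Alice holds. Let $\alpha,\alpha'$ be finite records whose outputs agree with these lists. If a strategy of Bob outputs $B$ with probability one given $\alpha$, and $B'$ with probability one given $\alpha'$, then $B=B'$.*

Let $\mathcal J$ be the finite set of copies that occur in $\alpha$ or $\alpha'$. For each $j\in\mathcal J$ and each $y$, choose an answer $Y_j(y)$ that has positive probability given either record. If $j$ occurs in both records, such an answer exists by blindness. If it occurs in only one, any answer that is possible given that record also has positive marginal probability. Let $\theta>0$ be a lower bound on these finitely many probabilities.

Now run Bob's strategy in a fictitious experiment. Each copy $j\in\mathcal J$ answers $Y_j(y)$, and the other copies answer according to their marginals. Every finite initial segment of his run has, given either record, at least $\theta^{|\mathcal J|}$ times its fictitious probability. So the fictitious probability that he has not output $B$ within $k$ steps tends to zero as $k\to\infty$. The same is true of $B'$, whence $B=B'$. $\blacksquare$

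**Theorem 1.** *A box $P$ is blind if and only if every one-way task that is won with certainty using finitely many copies of $P$ is also won with certainty without $P$.*

Suppose that $P$ is blind, and take a winning protocol. Fix a value of the shared randomness for which it wins, and fix a blind list for every copy. Let Alice run her part on input $a$, reading the outputs from the lists. She obtains a record $\alpha_a$ and a message $m(a)$. This record has positive probability in the real protocol.

Let $(a,b)$ and $(a',b)$ be promised pairs, and suppose that $m(a)$ and $m(a')$ can both produce the channel output $m'$. Lemma 2, applied to Bob's strategy for $(b,m')$, gives $f(a,b)=f(a',b)$. Thus $b$ and $m'$ determine the answer, and $a\mapsto m(a)$ is a winning classical encoding.

Conversely, suppose that one side has no blind list, and give that side to Alice. Her task is to convey a box input $x$ to Bob through the following channel. The channel inputs are her events. Call $\{e,e'\}$ *permitted* if $e$ and $e'$ are exclusive or have the same box input, the case $e=e'$ included. On input $e$ the channel outputs a uniformly random permitted set containing $e$. One copy of $P$ wins:

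1. Alice inputs $x$, obtains $X$, and sends $(x,X)$.
2. If the events that Bob receives have the same box input, he outputs it.
3. Otherwise they are exclusive. He uses an input $y$ that separates them, and outputs the box input of the event that occurred.

In a deterministic classical protocol, the events $m(x)$ must have distinct box inputs and be pairwise non-exclusive. There are as many of them as box inputs, so they form a blind list. Hence no classical protocol wins. $\blacksquare$

We can now answer the question of [6].

**Theorem 2.** *Let $n,d\ge2$. Every protocol that wins the $(n,d)$ access task with certainty, using finitely many copies of the extremal non-local $G_3$-BOX, needs at least $d^n$ messages. In particular these boxes win no $(n\to1,d)$ RAC with certainty. The same holds for every blind box, and also when the parties share a finite-dimensional entangled state.*

Without entanglement this follows from Lemma 1 and Theorem 1, since a winning classical encoding must be injective. For the case with entanglement see Appendix A. $\blacksquare$

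It follows that finitely many $G_3$-BOXes cannot simulate a PR box or any $B_n^d(\pm)$-BOX exactly.

*Tightness of Theorem 2.* A blind non-local vertex needs at least three inputs per party. Indeed, if Alice has only two inputs and a blind list, then choosing $Y_y\in N_y(0,X_0)\cap N_y(1,X_1)$ gives a deterministic box inside the support.

It is also essential that Bob must answer. For $d=2$, consider the following variant of van Dam's protocol [2] with $n$ copies of $G_3$.

1. Alice inputs $a_j$ into copy $j$. She sets $U_j=1$ if $X_j\in\{1,2\}$ and $U_j=0$ otherwise, and sends $\bigoplus_jU_j$.
2. Bob inputs $0$ into every copy $j\ne b$. There $U_j=1$ exactly when $Y_j=*$. From the message he then recovers $U_b$.
3. He inputs $1$ into copy $b$. If $Y_b\in\{0,1\}$ he outputs $Y_b\oplus U_b\oplus1$. Otherwise he abstains.

The five equally likely outputs of copy $b$ are $(1,a_b)$, $(*,1-a_b)$, $(*,2)$, $(0,*)$ and $(2,*)$. Bob therefore answers with probability $2/5$, and he is never wrong. With $c$ bits of communication the probability of abstaining is $(3/5)^c$, independently of $n$. By Theorem 2, making it zero takes $n$ bits.

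### What all extremal boxes have in common

By a *finite task* we mean any specification of the acceptable pairs of outputs for each pair of inputs from finite sets. The parties may now exchange bits in both directions, with the turns determined by the bits already sent, and may query boxes at any time.

**Theorem 3.** *Consider a finite task in which Alice has $s$ possible inputs, and let $r>s\,2^c$. If the task is solved with certainty using finitely many $G_r$-BOXes and at most $c$ bits of interactive communication, then it is solved with certainty by a classical protocol with at most $c$ bits.*

Fix a value of the shared randomness for which the protocol is correct. Let Alice behave as if every copy returned $*$. Her actions are then determined by her input and the transcript. Over all runs she therefore gives copy $j$ at most $s2^c<r$ different inputs. Choose a value $g_j$ that she never gives it, and let Bob behave as if copy $j$ returned $g_j$.

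This is a deterministic classical protocol. By (1), the outputs $(*,g_j)$ are possible for the inputs actually used. Each of its runs thus has positive probability in the original protocol, and so it is correct. $\blacksquare$

Take $c=0$, and let the task be to produce outputs in the support of a given non-local vertex. No classical protocol does this, by Observation 1(a). Hence there is no weakest non-local vertex, that is, none that every other non-local vertex simulates exactly with finitely many copies.

Once errors are allowed, one task does serve for all vertices.

**Theorem 4.** *One copy of any bipartite extremal non-local box violates the CHSH inequality after a local choice of inputs and a local coarse-graining of outputs. Consequently it wins the $(2\to1)$ RAC on uniform inputs with probability strictly above the classical value $3/4$.*

For the proof see Appendix B.

## III. From finitely many boxes to an unlimited supply

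The parties now hold an infinite sequence of copies, and we require only that they halt with probability one. Messages may have variable length. A single blind list is no longer an obstruction, because Alice may keep opening boxes until her outputs leave it.

### Strongly blind boxes

We call a box **strongly blind** if on each side there is a *random* blind list that reproduces the marginals. On Alice's side this means

$$\Pr(X_x=X)=P(X|x)\qquad\text{for all }x,X.\tag{3}$$

No relation between the lists of the two sides is required.

### Relationships

**Theorem 5.** *A box $P$ is strongly blind if and only if every error-free one-way protocol with an unlimited supply of $P$ can be replaced by an error-free protocol that uses only shared randomness and has, for every input of Alice, the same distribution of the message and the same probability of giving up.*

Suppose that $P$ is strongly blind. Add to the shared randomness an independent random blind list for every copy, and let Alice read her outputs from these lists. She queries each copy at most once, so by (3) her record has its true distribution.

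With probability one, then, the original protocol is error-free for the chosen value of its shared randomness, and every input $a$ produces a finite record that has positive probability in that protocol. As in Theorem 1, Lemma 2 shows that $b$ and $m'$ determine $f(a,b)$ among the inputs on which Alice does not give up. Bob knows the lists, so he can decode.

Conversely, apply the replacement to the one-copy protocol in the proof of Theorem 1, once in each orientation. In the resulting classical protocol the message on input $x$ is an event $(x,X_x)$, with $X_x$ distributed as in (3). We saw there that correctness forces these events to form a blind list. $\blacksquare$

Strong blindness is hard to reconcile with extremality. The support graphs of a vertex are forests, since alternating signs around a cycle would perturb a table without changing its marginals. So there are few possible pairs of outputs, and many events are exclusive. Yet *every* event, on both sides, has to lie in a blind list. Our main construction shows that this can be arranged, and that it places no restriction on the approximate behaviour of the box.

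**Theorem 6.** *For every bipartite box $Q$ and every $\epsilon>0$ there is a box $P$ with the following properties.*

1. *$P$ is extremal and non-local.*
2. *$P$ is strongly blind.*
3. *One copy of $P$, with a local choice of inputs and local processing of outputs, reproduces $Q$ to within total variation distance $\epsilon$ for every pair of inputs.*

For the proof see Appendix C. Taking $Q=B_n^d(+)$ gives the following.

**Resource Inequality 1.** *For all $n,d\ge2$ and $\epsilon>0$ there is an extremal non-local box $P$ such that*

$$P+1\text{ c-dit}\ \ge\ (n\to1,d)\text{ RAC with error at most }\epsilon\text{ on every input}.\tag{4}$$

*On the other hand, take any error-free protocol for the $(n,d)$ access task that uses an unlimited supply of $P$ and a finite-dimensional entangled state. Then every message $m$ satisfies*

$$\sum_a\Pr(m|a)\le1.\tag{5}$$

The $B_n^d(+)$-BOX satisfies $X+Y=x_y$ modulo $d$, with $x_0=0$. In the protocol of [6], Alice inputs $x_i=a_i-a_0$ and sends $a_0+X$. Bob inputs $y=b$ and adds $Y$ to the message. Together with Theorem 6 this gives (4).

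Without entanglement, (5) follows from Theorem 5, because for each value of the shared randomness at most one string $a$ can be sent as $m$. For the case with entanglement see Appendix A. $\blacksquare$

For uniform $a$, (5) says that each message has probability at most $d^{-n}$. A protocol that wins with certainty therefore has message entropy at least $n\log_2d$, and any prefix-free encoding of its message takes at least $n$ dits on average. If Alice may send only one dit but is allowed to give up, she succeeds with probability at most $d^{1-n}$. Both bounds are attained without any box.

## IV. Conclusions and further directions

There are extremal non-local boxes that cannot win any random access code with certainty, which settles the question raised in [6]. The $G_3$-BOX is one of them, and finitely many copies of it do not save a single message. Other vertices save nothing even on average and with an unlimited supply, although one copy of such a vertex can be as close as we like to a perfect RAC resource. Whether a box helps in some zero-error one-way task is decided by blindness, and extremality does not rule blindness out. Extremality does guarantee a statistical advantage, through a CHSH violation.

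Two questions remain open. In Theorem 3 the box depends on the task, and we do not know whether exact *interactive* communication complexity can be unbounded in the presence of one fixed non-local vertex. Also, a box that is not blind helps in some one-way task, but that task need not be a RAC. A criterion for winning the $(n\to1,d)$ RAC itself is still missing.

## Appendix A: shared entanglement

Here we complete the proofs of Theorem 2 and of (5). The parties share a finite-dimensional state whose reduction on Bob's side is $\rho$. They may interleave box queries with quantum measurements that have finitely many outcomes. Records now include the outcomes of these measurements.

Fix a value of the shared randomness for which the protocol is error-free, and fix a blind list for every copy. When Alice reads her box outputs from the lists, her procedure on input $a$ becomes a quantum measurement whose outcomes are finite records $\alpha$. Let $\rho_{a,\alpha}$ be the corresponding unnormalized state of Bob. Then

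$$\sum_\alpha\rho_{a,\alpha}\le\rho.$$

In the real protocol the record $\alpha$ has probability $\operatorname{tr}\rho_{a,\alpha}\prod_jP(X_j|x_j)$ and leaves Bob with the same normalized state. This probability is positive whenever $\rho_{a,\alpha}\ne0$.

Let $a\ne a'$, and let $\alpha,\alpha'$ be records for these inputs that lead to the same message $m$ and have nonzero states. Choose $b$ with $a_b\ne a'_b$. In the fictitious experiment of Lemma 2, Bob's strategy for $(b,m)$ is one fixed quantum measurement. The comparison of probabilities in that lemma concerns only the box factors, so it still applies. The measurement therefore returns $a_b$ with certainty on $\rho_{a,\alpha}$, and $a'_b$ with certainty on $\rho_{a',\alpha'}$. Hence these two states have orthogonal supports.

Let $\rho_{a,m}$ be the sum of $\rho_{a,\alpha}$ over the records that lead to $m$, and let $\Pi_{a,m}$ project onto its support. For fixed $m$ these projectors are mutually orthogonal, so

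$$\sum_a\operatorname{tr}\rho_{a,m}=\sum_a\operatorname{tr}(\Pi_{a,m}\rho_{a,m})\le\sum_a\operatorname{tr}(\Pi_{a,m}\rho)\le1.\tag{6}$$

Suppose that there are finitely many copies and that the protocol wins with certainty. The real probability of any initial segment of a record is then at least a fixed positive multiple of its probability under the lists. So under the lists, too, Alice sends a message with probability one, and $\sum_m\operatorname{tr}\rho_{a,m}=1$ for every $a$. Summing (6) over $m$ shows that there are at least $d^n$ messages.

If $P$ is strongly blind, average (6) over the shared randomness and over independent random lists. By (3), the average of $\operatorname{tr}\rho_{a,m}$ is $\Pr(m|a)$. This gives (5). $\blacksquare$

## Appendix B: proof of Theorem 4

Let $P$ be extremal and non-local, and discard outputs of probability zero. A *link* is a tuple $\ell=(x,y,I,J)$, where $I$ and $J$ are the outputs of Alice and of Bob in one connected component of the support graph for $(x,y)$. On these inputs $X\in I$ holds exactly when $Y\in J$. For two links $\ell=(x,y,I,J)$ and $\ell'=(x',y',I',J')$, put

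$$\Gamma(\ell,\ell')=P(X\in I,\ Y\in J'\,|\,x,y').$$

We show first that $\Gamma$ is not symmetric, and then that this gives a violation.

### Part I

Suppose that $\Gamma$ is symmetric. Fix a link $\ell'$ and let $w=P(I'|x')=P(J'|y')>0$. Define

$$p_x(X)=P(X,\ Y\in J'|x,y'),\qquad q_y(Y)=P(X\in I',\ Y|x',y).$$

Each of these has total mass $w$. For every link $\ell$,

$$p_x(I)=\Gamma(\ell,\ell')=\Gamma(\ell',\ell)=q_y(J).$$

Apply Observation 1(b) to each component of each support graph. This gives a real array $W$, supported inside the support of $P$, with marginals $p_x$ and $q_y$. By Observation 1(a), $W=wP$, and so $p_{x'}(I')=w^2$. But $p_{x'}(I')=\Gamma(\ell',\ell')=w$. Hence $w=1$.

Since $\ell'$ was arbitrary, every support graph is connected. Observation 1(b) now provides an array $W$, supported inside the support of $P$, whose marginals are point masses. By Observation 1(a) it equals $P$. Then $P$ is deterministic, which is a contradiction.

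### Part II

Choose links with $\Gamma(\ell,\ell')\ne\Gamma(\ell',\ell)$. In her setting $0$, Alice inputs $x$ and reports $+1$ if $X\in I$ and $-1$ otherwise. In her setting $1$ she uses $x'$ and $I'$. Bob's settings $0$ and $1$ use $(y,J)$ and $(y',J')$ in the same way. The correlators satisfy $E_{00}=E_{11}=1$ and

$$E_{01}=1-2P(I|x)-2P(J'|y')+4\Gamma(\ell,\ell'),$$

$$E_{10}=1-2P(I'|x')-2P(J|y)+4\Gamma(\ell',\ell).$$

The marginal terms in the two lines agree. Therefore

$$S=E_{00}+E_{11}+|E_{01}-E_{10}|=2+4\,|\Gamma(\ell,\ell')-\Gamma(\ell',\ell)|>2.$$

After a relabeling, $S$ is the CHSH value of a binary box. On uniform inputs this box satisfies $X\oplus Y=xy$ with probability $\tfrac12+\tfrac S8>\tfrac34$. Let Alice input $a_0\oplus a_1$ and send $m=a_0\oplus X$, and let Bob input $b$ and output $m\oplus Y$. They win the $(2\to1)$ RAC with the same probability. $\blacksquare$

## Appendix C: proof of Theorem 6

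We construct the box and then verify the three properties.

### Part I: construction

Fix integers $M\ge2$ and $N\ge1$, to be chosen in Part IV. Take a set of *nodes* $V=V^+\sqcup V^-$. For each sign, $V^\pm$ consists of

- three *pools* $V_0^\pm,V_1^\pm,V_2^\pm$ of $7$ nodes each;
- a *reserve* of $M+2$ nodes;
- a *bulk* of $N$ nodes.

A node $z\in V^\pm$ has charge $\sigma(z)=\pm M$ if it lies in the bulk, and $\sigma(z)=\pm1$ otherwise. Nodes of charge $\pm1$ are called *unit nodes*. Functions on nodes are extended to sets by summation.

Both parties have the output set $\Omega=V\cup\{*\}$. Their unnormalized marginals will be

$$p(z)=8+\max\{\sigma(z),0\},\qquad q(z)=8+\max\{-\sigma(z),0\},\qquad p(*)=q(*)=4.\tag{7}$$

Both have total

$$Z=NM+16N+17M+395.$$

Let $R\subseteq V$ satisfy $\sigma(R)=0$. A *plan* on $R$ is a nonnegative matrix $\tau(s,s')$, indexed by $s\in R\cap V^+$ and $s'\in R\cap V^-$, that has row sums $\sigma(s)$, column sums $-\sigma(s')$, and a forest as its support graph. Plans exist: start from any nonnegative matrix with these sums, and shift weight around cycles until none remains. By Observation 1(b) there are finitely many plans.

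Let $u,v\in V$, possibly equal, and put $h_0=*$, $h_1=u$, $h_2=v$. A **$(u,v)$-table** is built as follows. Choose six sets

$$T_k^\pm\subseteq V_k^\pm\setminus\{u,v\},\qquad |T_k^\pm|=4,\qquad k=0,1,2.$$

Let $R$ be the set of the remaining nodes, and choose a plan $\tau$ on $R$. The table $F$ on $\Omega\times\Omega$ is

$$\begin{aligned}F(s,h_k)&=1&&(s\in T_k^+),\\ F(h_k,s')&=1&&(s'\in T_k^-),\\ F(s,s')&=\tau(s,s')&&(s\in R\cap V^+,\ s'\in R\cap V^-),\\ F(z,z)&=8-4[z=u]-4[z=v]&&(z\in V),\end{aligned}\tag{8}$$

with all other entries zero. Here $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. The four lines concern disjoint sets of entries.

The row sums of $F$ are $p$ and its column sums are $q$. In particular, the weight removed from the diagonal at $u$ and $v$ is restored by the first two lines.

The support graph of $F$ is a forest. To see this, identify Alice's and Bob's copies of each element of $\Omega$. The off-diagonal edges become the forest of $\tau$, together with the nodes of $T_k^\pm$ attached as leaves to $h_k$. This graph has no cycles and no parallel edges. Since the diagonal edges form a matching, the original graph has no cycle either.

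We now place these tables in a box. Let $Q$ have at most $\nu$ inputs on each side, numbered from $0$. For each $(u,v)$, list all $(u,v)$-tables as $F_0,\dots,F_{\kappa-1}$, repeating some so that $\kappa$ is the same for all $(u,v)$. Put $L=2\kappa+2\nu$.

Alice's inputs are $x=(u,i)$ and Bob's inputs are $y=(v,j)$, with $u,v\in V$ and $i,j\in\mathbb Z_L$. We call $u$ and $v$ their *types*. Assign to the pair $(x,y)$ the $(u,v)$-table $F_l$ whenever

$$i-j\equiv\nu+2l\quad\text{or}\quad i-j\equiv\nu+2l+1\pmod L,\qquad 0\le l<\kappa.\tag{9}$$

The remaining pairs may receive any $(u,v)$-tables. They include all pairs with $0\le i,j<\nu$, and we use this freedom in Part IV.

Let $P(\cdot,\cdot|x,y)$ be the assigned table divided by $Z$. All tables have the same marginals, so $P$ is a box.

### Part II: strong blindness

Draw $z\in\Omega$ with probability $p(z)/Z$, and set $X_x=z$ for all $x$. This satisfies (3). To see that the list is blind, fix an input $y$ of type $v$. There are three cases.

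1. If $z=*$, each set $N_y(x,z)$ contains four of the seven nodes of $V_0^-$.
2. If $z=v$, each set $N_y(x,z)$ contains four of the seven nodes of $V_2^-$.
3. Otherwise $F(z,z)\ge4$ for every $x$, so each set $N_y(x,z)$ contains $z$.

In each case any two of these sets meet.

On Bob's side, draw $z$ with probability $q(z)/Z$ and fix an input $x$ of type $u$. The same argument applies, with the pool $V_0^+$ for $z=*$ and the pool $V_1^+$ for $z=u$. Thus $P$ is strongly blind.

### Part III: extremality

Let $W$ be a box whose support lies inside that of $P$, and let $p_x,q_y$ be its marginals. We show that $W=P$.

Call a pair $(I,J)$ of subsets of $\Omega$ *closed* for a table $F$ if, whenever $F(X,Y)>0$, we have $X\in I$ exactly when $Y\in J$. We claim that if $(I,J)$ is closed for some $(u,v)$-table, then

$$p_x(I)=q_y(J)\qquad\text{for all }x\text{ of type }u\text{ and all }y\text{ of type }v.\tag{10}$$

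The equality certainly holds for the pairs $(x,y)$ to which this table is assigned. By (9) these pairs contain a cycle of length $2L$ through all of Alice's inputs of type $u$ and all of Bob's inputs of type $v$. This proves the claim.

*Step 1: inputs of different types.* Fix $x,y$ of types $u\ne v$, and put $\delta(z)=p_x(z)-q_y(z)$ for $z\in V$. We show that $\delta$ is a multiple of $\sigma$.

Call $C\subseteq V$ *admissible* if $\sigma(C)=0$ and $C$ has at most one node in each of the six pools. For such a $C$, each pool has at least four nodes outside $C\cup\{u,v\}$. We can therefore choose all the sets $T_k^\pm$ disjoint from $C$. We then take $\tau$ to be the union of a plan on $C$ and a plan on $R\setminus C$.

Form $\widetilde C$ by adding to $C$ the set $T_1^+\cup T_1^-$ if $u\in C$, and the set $T_2^+\cup T_2^-$ if $v\in C$. By (8), the pair $(\widetilde C,\widetilde C)$ is closed for this table. Hence

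$$\delta(\widetilde C)=0.\tag{11}$$

First take $C=\{s,s'\}$, where $s,s'$ are unit nodes of opposite signs, both different from $u$ and $v$. Then $\widetilde C=C$, so $\delta(s)=-\delta(s')$. Consequently there is a number $c_{xy}$ such that $\delta=c_{xy}\sigma$ on all unit nodes other than $u,v$.

In particular $\delta(T_k^+\cup T_k^-)=0$. So (11) gives $\delta(C)=0$ for every admissible $C$.

Now let $z$ be any node. Let $C$ consist of $z$ and of $|\sigma(z)|$ reserve nodes of the opposite sign, different from $u$ and $v$. The reserve is large enough for this, and $C$ is admissible. We obtain

$$p_x(z)-q_y(z)=c_{xy}\,\sigma(z)\qquad\text{for all }z\in V.\tag{12}$$

*Step 2: the symbol $*$.* For any $(u,v)$-table, the pairs

$$(\{*\}\cup T_0^-,\ T_0^-)\qquad\text{and}\qquad(T_0^+,\ \{*\}\cup T_0^+)$$

are closed. For $x,y$ of different types, (10) and (12) then give

$$p_x(*)=q_y(*)=4c_{xy}.$$

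The pairs $(x,y)$ of different types form a connected bipartite graph on all inputs, because $|V|\ge3$. Hence $c_{xy}=c$ is a constant. By (12) and the same connectedness, $p_x=\bar p$ and $q_y=\bar q$ do not depend on the inputs. They satisfy

$$\bar p-\bar q=c\,\sigma\ \text{ on }V,\qquad \bar p(*)=\bar q(*)=4c.\tag{13}$$

*Step 3: inputs of equal types.* Let $z\in V$ and take a $(z,z)$-table. It has $F(z,z)=0$. Put $T^\pm=T_1^\pm\cup T_2^\pm$; each of these sets consists of eight unit nodes.

If $z\in V^+$, the plan puts no weight in column $z$. So $(T^+,\{z\}\cup T^+)$ is closed, and

$$\bar q(z)=\bar p(T^+)-\bar q(T^+)=8c.$$

If $z\in V^-$, the plan puts no weight in row $z$. So $(\{z\}\cup T^-,T^-)$ is closed, and

$$\bar p(z)=\bar q(T^-)-\bar p(T^-)=8c.$$

Together with (7) and (13), this gives $\bar p=cp$ and $\bar q=cq$. Normalization forces $c=1/Z$.

Thus $W$ and $P$ have the same marginals. For each pair of inputs their tables are supported on the same forest, so $W=P$ by Observation 1(b). The box $P$ is therefore extremal. It is not deterministic, so it is non-local.

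### Part IV: simulation of $Q$

The no-signaling polytope has rational vertices. Hence there is a box $Q'$ with rational entries within total variation distance $\epsilon/2$ of $Q$ for every pair of inputs. Let $N$ be a common multiple of the denominators of $Q'$, and take $M$ and $N$ so large that

$$NM/Z\ge1-\epsilon/2.$$

For each input $i$ of Alice in $Q'$, choose a labeling $\phi_i$ of the positive bulk in which exactly $NQ'(X|i)$ nodes have the label $X$. For each input $j$ of Bob, choose a labeling $\psi_j$ of the negative bulk in which exactly $NQ'(Y|j)$ nodes have the label $Y$. Extend these labelings arbitrarily to $\Omega$.

Since $Q'$ is no-signaling, for each $(i,j)$ there is a bijection $\pi_{ij}$ from the positive bulk to the negative bulk such that

$$\#\{s:\ \phi_i(s)=X,\ \psi_j(\pi_{ij}(s))=Y\}=NQ'(X,Y|i,j).$$

Fix any types $u_0,v_0$. To the pair of inputs $((u_0,i),(v_0,j))$, which (9) left free, assign a $(u_0,v_0)$-table whose plan has $\tau(s,\pi_{ij}(s))=M$ on the bulk and matches the unit nodes of $R$ in any way. The simulation is as follows.

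1. On input $i$, Alice enters $(u_0,i)$ and applies $\phi_i$ to her output.
2. On input $j$, Bob enters $(v_0,j)$ and applies $\psi_j$ to his output.

With probability $NM/Z$ the box returns $(s,\pi_{ij}(s))$ for a uniformly random node $s$ of the positive bulk. In that case the two labels are distributed exactly according to $Q'(\cdot,\cdot|i,j)$. The simulated box is therefore within $\epsilon/2$ of $Q'$, and within $\epsilon$ of $Q$, for every pair of inputs. $\blacksquare$
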